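# Cascaded Algorithm Selection at Optimal Cost: An Entropy Law for Reaching the Extreme Region

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascaded AutoML system runs a random search for each of $K$ algorithms and lets a bandit strategy share out the trials. We determine how many trials it needs to obtain one feedback above an unknown threshold. Feedbacks are independent, with arbitrary fixed continuous distributions. Every such task has a *profile*, which records how long the rivals of a good algorithm remain competitive. For every profile and every failure probability $\delta\le 1/4$, we prove that the minimax number of trials is $\Theta(H(\ln\frac1\delta+\mathrm{Ent}))$, where $H$ is a total cost and $\mathrm{Ent}$ is the entropy of its distribution over scales. If one algorithm is best at all levels, a single strategy attains this bound without knowing the profile. In general, not knowing the profile costs a worst-case factor $\Theta(\ln K)$ in expected time.

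As an application, suppose that up to the threshold the tail of joint search falls at most $\kappa>1$ times as fast as that of the best algorithm, on a logarithmic scale. For fixed $\kappa$, the optimal worst-case slowdown against an oracle has order $\sqrt K$ if $\kappa<2$, $\sqrt{K\ln K\ln\ln K}$ if $\kappa=2$, and $K^{1-1/\kappa}$ if $\kappa>2$.

## 1 Introduction

Automatic machine learning (AutoML) must choose both an algorithm and its hyper-parameters. Hu, Yu and Liao [2019] separate the two choices. Each algorithm has its own random search, and a bandit decides which search receives the next trial. Since only the best result is kept, the bandit should favor the algorithm with the most probability in an *extreme region* $\{X\ge\rho\}$.

Their ER-UCB strategy ranks the algorithms by two moments, and its analysis assumes that this ranking finds the best algorithm at level $\rho$. Without assumptions, every strategy can be about $K$ times slower than an oracle [Nishihara et al., 2016]. Plain random search on the joint space already achieves that factor. So it remains to explain which tasks a cascade can solve faster, and by how much, when the distribution type is unknown.

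In this paper we answer this question up to absolute constants, for independent feedbacks with fixed continuous distributions. Roughly, let $t_s$ be the number of trials after which a good algorithm has left all but $2^s$ rivals behind, and let $t_0$ be the time it needs to reach $\rho$. Put $c_s=2^st_s$ and $H=\sum_sc_s$. We prove the following.

- Over the tasks with a given profile $(t_s)$, reaching the extreme region with probability $1-\delta\ge3/4$ takes $\Theta\big(\sum_sc_s\ln\frac{H}{\delta c_s}\big)$ trials in the worst case (Theorem 1).
- If one algorithm is best at every level up to $\rho$, our *extreme-region elimination* strategy attains this bound for all profiles at once (Theorem 2).
- If tails may cross, a parameter-free strategy needs $O(H\ln K)$ trials in expectation, and the factor $\ln K$ cannot be avoided (Theorem 3).
- For two classes of tasks with comparable tail decay, we find the exact order of the optimal slowdown. One class has a phase transition (Theorem 4).

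All bounds hold in finite time. Our strategies only compare feedbacks with each other, and they never use $\rho$.

The next sections cover background and related works, the strategies and their analysis, two families of problems, and the conclusion. The theorems are proved in the supplementary material at the end.

## 2 Background & Related Works

Let $C_1,\dots,C_K$ be algorithms with hyper-parameter spaces $\Delta_1,\dots,\Delta_K$. A trial of $C_i$ evaluates a random point of $\Delta_i$. *Joint search* picks $i$ uniformly at each trial. A cascade picks it adaptively, which is a max $K$-armed bandit problem [Cicirello and Smith, 2005].

Carpentier and Valko [2014] study this problem for second-order Pareto tails. Streeter and Smith [2006], Bhatt et al. [2022] and Baudry et al. [2022] compare arms through high order statistics, as we do. The first paper has no guarantee for its max strategy. The regret guarantees of the other two are asymptotic and need a dominant tail. Balef et al. [2025] treat bounded feedbacks under conditions on the tails near their endpoints. The closest finite-time result is due to David and Shimkin [2015], whose PAC bounds match up to logarithmic factors when a lower bound on all tails is known. Section 4.1 compares it with ours.

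Our methods come from best-arm identification for means. We adapt median elimination [Even-Dar et al., 2006], and exponential-gap elimination and successive halving [Karnin et al., 2013]. Jamieson and Talwalkar [2016] analyze halving through the times at which deterministic learning curves separate, and our profile is a stochastic counterpart of those times.

An entropy term was conjectured for best-arm identification by Chen and Li [2016], and nearly matching bounds were proved by Chen, Li and Qiao [2017]. We borrow their idea of giving a round an error probability proportional to its cost. A logarithmic price of adaptation for means was proved by Carpentier and Locatelli [2016]. A $\sqrt K$ ratio also occurs for deterministic improving bandits with cumulative reward [Blum and Ravichandran, 2025]. These results do not cover our problem, in which the ranking of the arms can change with the level and the relevant level is unknown.

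## 3 Extreme-Region Elimination Bandit

This section gives the formulation, derives the strategies and states their guarantees.

### 3.1 Bandit formulation for AutoML

There are $K\ge2$ arms. Arm $i$ returns independent feedbacks $X_i$ with continuous tail function $p_i(x)=\Pr[X_i\ge x]$. A *task* consists of the $K$ distributions and a threshold $\rho$ with $\max_ip_i(\rho)>0$. A *hit* is a feedback of at least $\rho$, and $\tau$ is the time of the first hit.

Strategies may be randomized. The lower bounds hold even if the strategy knows $\rho$. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise. We write $J=\lceil\log_2K\rceil$.

### 3.2 Deduction

#### Extreme-region profile

Fix an arm $*$. When $p_*(x)>0$, its *crowding* at level $x$ is
$$N(x)=\sum_{j=1}^K\min\Big\{1,\frac{p_j(x)}{p_*(x)}\Big\}\in[1,K].$$
This is the effective number of arms that look as good as $*$ at that level.

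**Definition 1 (Profile).** A profile is a sequence $t_0\ge t_1\ge\dots\ge t_{J-1}\ge2$. A task *has profile* $t$ if some arm $*$ satisfies $p_*(\rho)\ge1/t_0$ and, for $1\le s<J$,
$$N(x)\le2^s\quad\text{whenever } x\le\rho \text{ and } p_*(x)<1/t_s.\tag{1}$$
This arm is *dominant* if also $p_*(x)\ge p_j(x)$ for all $j$ and all $x\le\rho$.

Every task has a profile, because (1) is vacuous when $t_s=t_0$. For $0<\delta\le1/4$, define
$$c_s=2^st_s,\qquad H=\sum_{s=0}^{J-1}c_s,\qquad \Phi_\delta=\sum_{s=0}^{J-1}c_s\ln\frac{H}{\delta c_s}.$$
Thus $\Phi_\delta=H(\ln\frac1\delta+\mathrm{Ent})$, where $\mathrm{Ent}$ is the Shannon entropy of $(c_s/H)_s$. We write $\Phi=\Phi_{1/4}$, so that $H\le\Phi\le H\ln(4J)$.

#### Comparing extreme regions

The *$(m,r)$-score* of an arm is the $r$-th largest of $m$ fresh feedbacks, or $-\infty$ if $m<r$. It is at least $x$ exactly when $r$ or more of the feedbacks are at least $x$.

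We use three Chernoff bounds for a sum $Y$ of independent Bernoulli variables:
$$\begin{aligned}
\mathbb EY\ge2r&\ \Rightarrow\ \Pr[Y<r]\le e^{-r/4},\\
\mathbb EY\le r/4&\ \Rightarrow\ \Pr[Y\ge r]\le e^{-r/4},\\
\mathbb EY\le\mu&\ \Rightarrow\ \Pr[Y\ge3\mu]\le e^{-\mu}.
\end{aligned}\tag{2}$$

**Lemma 1.** Suppose $0<mp_*(x)\le ar$ with $a\ge1$. In any set of arms, with probability at least $1-e^{-r}$, fewer than $4aN(x)$ have an $(m,r)$-score of at least $x$.

*Proof.* At most $N(x)$ arms have $p_j(x)>p_*(x)$. The other arms together produce at most $arN(x)$ feedbacks above $x$ in expectation. By (2), they produce fewer than $3arN(x)$ except with probability $e^{-r}$. In that case fewer than $3aN(x)$ of them score at least $x$. ∎

The next lemma is median elimination for tails. The procedure does not know the level $x$.

**Lemma 2.** For a set $\mathcal A$ of $k$ arms, $q\in(0,1)$ and $r\ge1$, there is a procedure $\texttt{Select}(\mathcal A,q,r)$ that uses a predetermined number $O(kr/q)$ of trials. For every $x$ with $\max_{j\in\mathcal A}p_j(x)\ge q$, it returns an arm $j$ with $p_j(x)\ge q/2$ with probability at least $1-e^{-r}$.

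*Proof.* For $i\ge1$ put $\epsilon_i=\frac18(\frac45)^i$. Let $q_0=q$ and $q_i=q_{i-1}-\epsilon_iq$, so that $q_i\ge q/2$. Round $i$ computes the $(m_i,r_i)$-score of each remaining arm, where
$$m_i=\Big\lceil\frac{12(r+i+1)}{\epsilon_i^2q}\Big\rceil,\qquad r_i=\Big\lceil m_i\frac{q_{i-1}+q_i}2\Big\rceil.$$
It keeps the better half, rounded up. We stop when one arm remains. Round $i$ involves at most $4k2^{-i}$ arms, so the total cost is $O(kr/q)$.

Let $\eta_i=e^{-(r+i+1)}$. By Bernstein's inequality, an arm with $p_j(x)\ge q_{i-1}$ scores below $x$ with probability at most $\eta_i$. Likewise, an arm with $p_j(x)<q_i$ scores at least $x$ with probability at most $\eta_i$.

Suppose an arm of the first kind enters the round and only arms of the second kind survive. Then either that arm scored below $x$, or at least half of the arms were of the second kind and scored at least $x$. By Markov's inequality this has probability at most $3\eta_i$. Finally, $\sum_i3\eta_i\le e^{-r}$. ∎

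#### Extreme-region strategies

The first strategy discards arms on a fixed schedule.

> **Algorithm 1: ER-Halving**
>
> **Input:** pairs $(m_s,r_s)$ for $0\le s<J$.
>
> 1. Let $\mathcal A$ contain all arms.
> 2. For $s=J-1,\dots,0$, compute the $(m_s,r_s)$-score of every arm in $\mathcal A$. Keep the $\min\{|\mathcal A|,2^{s+3}\}$ arms with the highest scores.

Stage $s$ costs at most $2^{s+4}m_s$ trials. Given a budget $n$ and positive weights $w_s$ that sum to one, *weighted ER-Halving* uses
$$m_s=\lfloor w_sn/2^{s+4}\rfloor,\qquad r_s=\Big\lceil4\ln\frac2{\delta w_s}\Big\rceil.$$

**Lemma 3.** Let $\delta\le1/4$. On a task with profile $t$, weighted ER-Halving hits with probability at least $1-\delta$ if
$$n\ge240\max_s\frac{c_s}{w_s}\ln\frac2{\delta w_s}.$$

*Proof.* The condition gives $w_sn/2^{s+4}\ge3r_st_s$, so $m_s>2r_st_s$. Suppose $*$ enters stage $s$, and choose $x$ with $p_*(x)=2r_s/m_s<1/t_s$. By (2), arm $*$ scores at least $x$ except with probability $e^{-r_s/4}$.

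If $x\ge\rho$, this is a hit. That is always the case for $s=0$. If $x<\rho$, then (1) and Lemma 1 with $a=2$ show that fewer than $2^{s+3}$ arms score at least $x$, except with probability $e^{-r_s}$. Then $*$ is kept. So stage $s$ fails with probability at most $2e^{-r_s/4}\le\delta w_s$. ∎

The second strategy learns its schedule. It finds a level that some surviving arm reaches with probability about $2^{-l}$. A dominant arm reaches this level at least as often, so arms that rarely reach it can be discarded.

> **Algorithm 2: ER-Elimination**
>
> **Input:** a budget $n$ and a failure probability $\delta$.
>
> Let $\mathcal A$ contain all arms. For $l=1,2,\dots$:
>
> 1. Put $z=|\mathcal A|2^l$. Stop if $z=0$ or $z>n$.
> 2. Put $r=\lceil4\ln(6n/(\delta z))\rceil$. Stop if the remaining budget does not cover steps 3–5.
> 3. Let $j=\texttt{Select}(\mathcal A,2^{-l},r)$.
> 4. Let $\hat x$ be the $(4r2^l,r)$-score of arm $j$.
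> 5. Keep the arms of $\mathcal A$ whose fresh $(32r2^l,r)$-score is at least $\hat x$.

We remove the budget by *doubling*, that is, by making fresh runs with $n=1,2,4,\dots$. If every run with $n\ge n_0\ge1$ hits with probability at least $3/4$, then
$$\mathbb E\tau\le2n_0+\sum_{i\ge0}2n_0\,2^i4^{-i}=6n_0.\tag{3}$$

### 3.3 Theoretical Analysis

The first theorem determines the cost of every profile.

**Theorem 1 (Entropy law).** Fix a profile $t$ and $0<\delta\le1/4$.

(a) There is a strategy, depending on $t$ and $\delta$, that hits within $960\,\Phi_\delta$ trials with probability at least $1-\delta$ on every task with profile $t$.

(b) Suppose a strategy hits within $n$ trials with probability at least $1-\delta$ on every task that has profile $t$ with a dominant arm. Then $n\ge\Phi_\delta/352$.

By repetition and Markov's inequality, the minimax expected hitting time for a known profile is $\Theta(\Phi)$. The entropy appears because the good arm can be unlucky at any scale. These errors are disjoint, so they must share the allowance $\delta$.

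With a dominant arm, the profile need not be known.

**Theorem 2 (One strategy for all profiles).** There is an absolute constant $C$ such that the following holds for every $\delta\le1/4$ and every task that has profile $t$ with a dominant arm. If $n\ge C\Phi_\delta$, then ER-Elimination hits with probability at least $1-\delta$. With $\delta=1/4$ and doubling, it has no parameters and satisfies $\mathbb E\tau=O(\Phi)$.

When tails cross, adaptation has a price.

**Theorem 3 (Crossing tails).**

(a) One parameter-free strategy satisfies $\mathbb E\tau=O(H\ln K)$ for every profile and every task with that profile.

(b) For every strategy that is not told the profile, there are a profile and a task with that profile on which $\mathbb E\tau=\Omega(\Phi\ln K)$.

Since $H\le\Phi$, the worst-case price of an unknown profile is $\Theta(\ln K)$. The parameter-free strategies do not use $\rho$, so their bounds hold for all thresholds at once. Interleaving them gives both guarantees at the cost of a factor two.

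## 4 Two Families of Problems

We report no experiments. This section evaluates the bounds on two families of tasks.

### 4.1 Bounded accuracies

Let $b_j$ be the upper endpoint of arm $j$, let $*$ be a best arm at $\rho$, and put
$$u_j=1/p_*(\min\{b_j,\rho\}).$$
This is the expected time that $*$ needs to pass either the endpoint of arm $j$ or the threshold.

Sort these values as $u_{(1)}\ge\dots\ge u_{(K)}$. Then $t_s=\max\{2,u_{(2^s)}\}$ is a profile of the task. Indeed, if $x\le\rho$ and $p_*(x)<1/u_j$, then $x>b_j$, so arm $j$ adds nothing to $N(x)$. Hence $H\le4\sum_ju_j$.

Theorem 3 therefore gives $\mathbb E\tau=O(\ln K\sum_ju_j)$. If $*$ is dominant, Theorem 2 replaces $\ln K$ by $\ln(4J)$. The sum has the form found by David and Shimkin [2015], with the actual tail of the best arm in place of a known lower bound on all tails. Their algorithm also certifies its output, which ours does not.

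### 4.2 Comparable tail decay

Let $*$ be a best arm at $\rho$, and write
$$p=p_*(\rho),\qquad \lambda(x)=p_*(x)/p,\qquad P(x)=\sum_jp_j(x).$$
Joint search has tail $P/K$. An oracle that knows all distributions needs $1/p$ trials in expectation, so we call $p\,\mathbb E\tau$ the *slowdown*.

**Definition 2 (Regular tasks).** A task is *armwise $\kappa$-regular* if $p_j(x)\le\lambda(x)^\kappa p_j(\rho)$ for all $j$ and all $x\le\rho$. It is *jointly $\kappa$-regular* if $P(x)\le\lambda(x)^\kappa P(\rho)$ for all $x\le\rho$.

For distributions with densities, the first condition holds if no hazard rate exceeds $\kappa$ times that of $*$. The second asks this only of joint search, so an individual algorithm may look excellent and then reach its limit abruptly.

**Theorem 4 (Optimal slowdown).**

(a) For $K\ge2$ and $\kappa\ge1$, the minimax slowdown on armwise $\kappa$-regular tasks is $\Theta(K^{1-1/\kappa})$.

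(b) For $K\ge16$ and fixed $\kappa>1$, the minimax slowdown on jointly $\kappa$-regular tasks is $\Theta(S)$, with constants depending only on $\kappa$, where
$$S=\begin{cases}\sqrt K,&1<\kappa<2,\\ \sqrt{K\ln K\ln\ln K},&\kappa=2,\\ K^{1-1/\kappa},&\kappa>2.\end{cases}$$

The strategies that attain these bounds do not depend on $\kappa$.

For every $\kappa>1$, joint search has worst-case slowdown $K$ on both classes. To see this, take $p_j=p_*^\kappa$ for $j\ne*$ and let $p\to0$. The cascade thus gains a power of $K$. The factor $\ln\ln K$ at $\kappa=2$ is the entropy of Theorem 1, since about $\ln K$ scales then have equal cost.

## 5 Conclusion

For cascades of random searches, we have found the minimax cost of reaching an extreme region for every profile. A dominant algorithm makes this cost attainable without knowing the profile. With crossing tails, adaptation costs a logarithmic factor.

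The results are sharp up to constants over classes of tasks, and an individual task can be easier than its class. They concern hitting times and probabilities, not the expected maximum. Inner optimizers whose feedback distributions change over time are not covered.

## Supplementary Material

### A Proof of Theorem 1

**Part (a).** Apply Lemma 3 with
$$w_s=\frac{c_s}{2H}+\frac{c_s}{2\Phi_\delta}\ln\frac H{\delta c_s}.$$
The first term gives $\ln\frac2{\delta w_s}\le\ln\frac{4H}{\delta c_s}\le2\ln\frac H{\delta c_s}$. The second then gives $\frac{c_s}{w_s}\ln\frac2{\delta w_s}\le4\Phi_\delta$.

**Part (b).** *The hard tasks.* Put $y_l=1-2^{-l}$, $l(s)=\lfloor\log_2t_s\rfloor\ge1$ and $\rho=1-1/t_0$. Then $y_{l(s)}\le1-1/t_s\le\rho$.

Choose a *tagged* arm uniformly at random. Every other arm independently receives label $s\in\{0,\dots,J-1\}$ with probability $2^s/(8K)$, and otherwise receives no label. An arm with label $s$ is uniform on $[0,y_{l(s)}]$. An unlabeled arm is uniform on $[-1,0]$.

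Under $\Pr_*$ the tagged arm is uniform on $[0,1]$. Under $\Pr_l$ it is uniform on $[0,y_l]$. Below, $l$ ranges over the distinct values of $l(s)$.

Let $G$ be the event that, for each $1\le s<J$, fewer than $2^s$ untagged arms have a label below $s$. This count has mean at most $2^s/8$, so Chernoff's bound gives
$$\Pr[G]\ge1-\sum_{s\ge1}(e/8)^{2^s}>0.87.$$
On $G$, at most $2^s$ arms have mass above $1-1/t_s$. So under $\Pr_*$ the task has profile $t$, and the tagged arm is dominant. Call these tasks *hard*. We use the hypothesis only on hard tasks, where it gives
$$\Pr\nolimits_*[G,\ \tau\le n]>\tfrac12,\qquad \Pr\nolimits_*[G,\ \tau>n]\le\delta.\tag{4}$$

*The budget.* Let $T$ be the number of the first $n$ trials spent on the tagged arm, and put $\theta_l=2^{-l}\mathbb E_lT$. If the tagged arm is labeled by the same rule as the others, its position is independent of the run, and $\mathbb ET\le n/K$. Conditioning on its label gives
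$$n\ge\frac18\sum_s2^s2^{l(s)}\theta_{l(s)}\ge\frac1{16}\sum_sc_s\theta_{l(s)}.\tag{5}$$

*The errors.* On histories where all tagged feedbacks are at most $y_l$, the likelihood ratio of $\Pr_*$ to $\Pr_l$ is $y_l^T$. Almost surely such histories contain no hit. Hence
$$\tfrac12\ge\Pr\nolimits_*[\tau>n]\ge\mathbb E_l\,y_l^T\ge1-\theta_l,$$
so $\theta_l\ge1/2$.

Let $E_l$ be the event that the tagged arm exceeds $y_{l-1}$ within $n$ trials. Under $\Pr_*$, a hit implies $E_l$. Given $G\cap E_l$, the first tagged feedback above $y_{l-1}$ lies below $y_l$ with probability $1/2$. When it does, the history up to that feedback is at least as likely under $\Pr_l$ as under $\Pr_*$. By (4),
$$a_l:=\Pr\nolimits_l[G\cap E_l]\ge1/4.$$

Let $F_l$ be the event that the largest tagged feedback in the first $n$ trials lies in $(y_{l-1},y_l]$. Using Jensen's inequality and $\ln y_l\ge-2^{1-l}$,
$$\Pr\nolimits_*[G\cap F_l]=\mathbb E_l\big[\mathbf 1_{G\cap E_l}\,y_l^T\big]\ge a_le^{-2\theta_l/a_l}\ge\tfrac14e^{-8\theta_l}.$$
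The events $F_l$ are disjoint, and each implies $\tau>n$ almost surely. By (4),
$$\sum_le^{-8\theta_l}\le4\delta.\tag{6}$$

*The entropy.* Group the indices $s$ by their value of $l(s)$. Within a group, number them $i(s)=1,2,\dots$, starting from the largest index $\bar s$. Then $c_s\le2^{2-i(s)}c_{\bar s}$, which gives $\sum_sc_s\,i(s)\le8H$.

By (6), the numbers $v_s=2^{-i(s)}e^{-8\theta_{l(s)}}/(4\delta)$ sum to at most one. Gibbs' inequality gives $\sum_sc_s\ln(H/c_s)\le\sum_sc_s\ln(1/v_s)$. Therefore
$$\Phi_\delta\le\sum_sc_s\big(8\theta_{l(s)}+i(s)\ln2+\ln4\big)\le8\sum_sc_s\theta_{l(s)}+7H\le22\sum_sc_s\theta_{l(s)},$$
where the last step uses $\theta_l\ge1/2$. By (5), $\Phi_\delta\le352n$. ∎

### B Proof of Theorem 2

*One round.* Condition on the past, and suppose that round $l$ is executed with $*\in\mathcal A$. Put $q=2^{-l}$ and choose $x$ with $p_*(x)=q$. Given the earlier statements in the list, each statement below fails with probability at most $e^{-r/4}$.

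1. The selected arm satisfies $p_j(x)\ge q/2$, by Lemma 2.
2. We have $\hat x\ge x$, and hence $p_*(\hat x)\le q$. Indeed, the expected number of feedbacks above $x$ in step 4 is at least $2r$.
3. We have $p_j(\hat x)\ge q/16$. Indeed, at a level where $p_j=q/16$, the expected number of exceedances is $r/4$.

If $\hat x\ge\rho$, a hit has occurred. Otherwise dominance gives $p_*(\hat x)\ge q/16$, and the list continues.

4. Arm $*$ is kept, since its expected number of exceedances in step 5 is at least $2r$.
5. Fewer than $128N(\hat x)$ arms are kept, by Lemma 1 with $a=32$.
6. If $2^l\ge t_0$, then arm $*$ hits in step 5.

So the round fails with conditional probability at most $6e^{-r/4}\le\delta z/n$. An executed round uses at least $z$ trials, so the values of $z$ sum to at most $n$ on every run. The probability of any failure is therefore at most $\delta$.

*The budget.* Suppose no failure occurs, and let $L=\lceil\log_2t_0\rceil$. By statement 6, it suffices to show that the algorithm does not stop without a hit before completing round $L$.

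For $l\le L$, let $\sigma(l)$ be the largest $s$ with $t_s\ge2^{l-1}$. We claim that if there has been no hit, round $l$ starts with
$$|\mathcal A|\le128\cdot2^{\sigma(l)+1}.$$
This is clear when $\sigma(l)=J-1$, which includes $l=1$. Otherwise the previous round had $p_*(\hat x)\le2^{1-l}<1/t_{\sigma(l)+1}$, and the claim follows from (1) and statement 5.

Thus round $l$ has $z\le512\cdot2^{\sigma(l)}2^{l-1}$. For the rounds with $\sigma(l)=s$, taken in decreasing order, these bounds are at most $512c_s2^{-i}$ for $i=0,1,\dots$. They are at most $n$ when $C\ge512$.

A round costs $O(z\ln\frac{6n}{\delta z})$ trials, and this expression increases with $z$ on $(0,n]$. The rounds up to any $l\le L$ therefore cost at most
$$C'\sum_sc_s\ln\frac{6n}{\delta c_s}=C'\Big(\Phi_\delta+H\ln\frac{6n}H\Big)\le C'\,\frac{1+\ln(6C)}{C}\,n,$$
where $C'$ is absolute and we used $n\ge C\Phi_\delta\ge CH$. For large $C$ this is at most $n$, so every such round is affordable. The bound on $\mathbb E\tau$ follows from (3). ∎

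### C Proof of Theorem 3

**Part (a).** For a budget $n$, let $b$ be the largest power of two not exceeding $n/J$. Run ER-Halving with $r_s=1$ and $m_s=\lfloor b/2^{s+4}\rfloor$. Assume $b\ge8H$. Since $H\ge2^J$, no rounding occurs.

Suppose $*$ enters stage $s$, and write $m=m_s$. Let $M$ be its score and $U=p_*(M)$. Then $\Pr[mU>y]\le e^{-y}$, so
$$\mathbb E\big[(1+mU)\mathbf 1\{mU\ge y\}\big]\le(2+y)e^{-y}.$$
Given $M$, the expected number of other arms that score at least $M$ is at most
$$\sum_j\min\{1,mp_j(M)\}\le(1+mU)N(M).$$
If $M<\rho$, then $U\ge1/t_0$. Considering the largest $\sigma$ with $U\ge1/t_\sigma$, condition (1) gives
$$N(M)\le2\sum_{\sigma=0}^{J-1}2^\sigma\,\mathbf 1\{U\ge1/t_\sigma\}.$$

Arm $*$ is discarded only if $2^{s+3}=b/(2m)$ other arms score at least $M$. By Markov's inequality, the probability that it is discarded without hitting is at most
$$\frac4b\sum_\sigma c_\sigma\,\psi(m_s/t_\sigma),\qquad\text{where }\psi(y)=y(2+y)e^{-y}.$$
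The sum of $\psi$ over any geometric sequence of ratio two is $O(1)$. Summing over $s$ therefore gives $O(H/b)$.

If $*$ reaches stage $0$, it misses with probability at most $e^{-b/(16t_0)}\le16H/b$. So the run hits with probability at least $3/4$ once $n$ is a large enough multiple of $JH$. Now apply (3).

**Part (b).** In a base model, let arm $j$ be uniform on $[-j,-j+1]$, and let $\rho=0$. Task $k$ changes only arm $k$, which now returns a uniform value in $[0,1]$ with probability $k/(2K)$.

Take $*=k$. Whenever $p_*(x)<1$, the arms $j>k$ have no mass above $x$, so $N(x)\le k$. Task $k$ thus has the profile with $t_s=2K/k$ if $s=0$ or $2^s<k$, and $t_s=2$ otherwise. Its costs $c_s$ form at most two geometric sequences of ratio two, with all terms at most $2K$. Hence $\Phi=O(K)$.

Let $h=\sum_{k\le K}1/k$ and $n=\lfloor Kh\rfloor$. In the base model, some arm $k$ receives at most $n/(kh)$ of the first $n$ trials in expectation. The run on task $k$ can be coupled with the base run until the first hit. So on this task
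$$\Pr[\tau\le n]\le\frac k{2K}\cdot\frac n{kh}\le\frac12,$$
and $\mathbb E\tau\ge Kh/2=\Omega(\Phi\ln K)$. ∎

### D Proof of Theorem 4

**Part (a), upper bound.** Put $S=K^{1-1/\kappa}$. Letting $x\to-\infty$ in the regularity condition gives $p_j(\rho)\ge p^\kappa$ for every $j$. If $p\ge K^{-1/\kappa}$, every strategy therefore has slowdown at most $S$. Assume $p<K^{-1/\kappa}$.

Choose an absolute constant $C_0\ge12$ such that $\texttt{Select}$, applied to all arms with $r=3$, uses at most $C_0K/(2q)$ trials. Given a budget $n$, put $q=C_0K/n$. If $q<1$, run $\texttt{Select}$ and give $n/2$ trials to the selected arm $j$. Otherwise spend the budget arbitrarily.

Let $n\ge C_0S/p$, so that $q\le K^{1/\kappa}p<1$. Lemma 2 gives the following with probability at least $1-e^{-3}$.

- If $q\le p$, apply it at $\rho$ to get $p_j(\rho)\ge q/2$.
- If $q>p$, apply it at a level $x<\rho$ with $p_*(x)=q$. Regularity then gives $p_j(\rho)\ge\frac q2(p/q)^\kappa\ge\frac q{2K}$.

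In both cases the last $n/2$ trials miss with probability at most $e^{-C_0/4}\le e^{-3}$. By (3), doubling has slowdown $O(S)$.

**Part (a), lower bound.** Fix $a\in(0,1)$ and put $\rho=1-aK^{-1/\kappa}$. The best arm is uniform on $[0,1]$ and is placed at random. The other arms are supported on $[0,1]$, with
$$p_j(1-u)=\begin{cases}u,&a\le u\le1,\\ a(u/a)^\kappa,&0\le u\le a.\end{cases}$$
This task is armwise $\kappa$-regular, and $p_j(\rho)=a/K$ for $j\ne*$.

Couple the run with one in which all $K$ arms have the second law. The runs agree until the best arm exceeds $1-a$. In $n$ trials of the second run, the expected number of such exceedances is $na/K$, and so is the expected number of hits. Thus $\Pr[\tau\le n]\le2na/K$ for every $n$. It follows that
$$\mathbb E\tau\ge\frac K{4a}=\frac{K^{1-1/\kappa}}{4p}$$
for some position of the best arm.

**Part (b), upper bound.** Let $S$ be as in the statement, and put $A=K/S\ge1$ and $\gamma=1/(\kappa-1)$. Alternate joint search with the doubling version of weighted ER-Halving, using $\delta=1/4$ and
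$$w_s\propto\frac1J+\frac1{(1+|s-J/2|)^2}+\frac1{(J-s)^2}.$$
The normalizing sum is bounded, so
$$g_s:=\frac{\ln(8/w_s)}{w_s}=O\big(\min\{J\ln J,\ (1+|s-J/2|)^3,\ (J-s)^3\}\big).\tag{7}$$

If $P(\rho)\ge Ap$, joint search alone has slowdown at most $S$. Assume $P(\rho)<Ap$. Letting $x\to-\infty$ gives $p^\kappa\le P(\rho)/K<p/S$. Since $S\ge K^{1-1/\kappa}$, this implies $K<S/p$.

For $x\le\rho$ we have $N(x)\le P(x)/p_*(x)\le A\lambda(x)^{\kappa-1}$. Hence the task has the profile
$$t_s=\max\Big\{2,\ \frac1p\min\{1,(A/2^s)^\gamma\}\Big\}.\tag{8}$$
Its costs satisfy
$$c_s\le2^{s+1}+\frac{d_s}p,\qquad d_s=\min\{2^s,\ A(2^s/A)^{1-\gamma}\}.$$
By (7), $g_s2^{s+1}=O(K)=O(S/p)$. We also have $g_sd_s=O(S)$, with constants depending on $\kappa$, in each of the three cases.

- If $\kappa<2$, then $\gamma>1$ and $A=\sqrt K$. So $d_s$ is $O(\sqrt K)$ times a factor that decays geometrically in $|s-J/2|$.
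- If $\kappa=2$, then $d_s\le A$, and $AJ\ln J=O(S)$.
- If $\kappa>2$, then $\gamma<1$ and $A(K/A)^{1-\gamma}=S$. So $d_s$ is $O(S)$ times a factor that decays geometrically in $J-s$.

Lemma 3 and (3) now give $\mathbb E\tau=O(S/p)$.

**Part (b), lower bound.** Armwise regular tasks are jointly regular, so part (a) covers $\kappa>2$. Let $1<\kappa\le2$. Every slowdown is at least one, so we may assume $S\ge8$.

Take the profile (8), with $p$ so small that the maximum with $2$ has no effect and $p^{1-\kappa}\ge K$. If $\kappa<2$, some $c_s$ is at least $A/(2p)$. If $\kappa=2$, then $c_s=A/p$ for $D\ge\log_2S-1$ indices, so $\Phi\ge(A/p)D\ln(4D)$. In both cases $\Phi=\Omega(S/p)$.

Take a hard task for this profile from Section A. Let $P^0$ be the sum of its tails, so that $P^0(\rho)=p$. Modify every arm other than $*$ so that, with probability $\varepsilon=8p/S\le p$, it returns a uniform value in $[\rho,1]$. Arm $*$ is still best at $\rho$, and
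$$P(\rho)=p+(K-1)\varepsilon\ge4Ap.$$

We check that the modified task is jointly $\kappa$-regular. Let $0\le x<\rho$ and $\lambda=\lambda(x)$. Let $s$ be the smallest integer with $2^s>A\lambda^{\kappa-1}$, so that $s\ge1$. If $s<J$, then $p_*(x)<1/t_s$. If $s\ge J$, then $K\le2^s$. Either way, at most $2^s\le2A\lambda^{\kappa-1}$ arms of the hard task have mass above $x$.

These arms have densities at most $2$, and $\rho-x=p(\lambda-1)$. Hence
$$P(x)-P(\rho)\le P^0(x)-P^0(\rho)\le4Ap(\lambda-1)\lambda^{\kappa-1}\le P(\rho)(\lambda^\kappa-1).$$
For $x<0$ we have $P(x)\le K\le p^{-\kappa}P(\rho)$. This proves regularity.

Finally, put $n=\lfloor cS/p\rfloor$, with $c>0$ so small that $n<\Phi/352$ and $n\varepsilon\le1/8$. By Section A, any strategy hits within $n$ trials with probability below $3/4$ on some hard task. The modification adds at most $n\varepsilon$ to this probability. On the modified task, therefore, $\mathbb E\tau\ge(n+1)/8=\Omega(S/p)$. ∎
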